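# Short-Range Oversquashing, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Two-Radius problem of Mishayev, Sverdlov, Amir and Dym, a Message Passing Neural Network (MPNN) must carry $n$ labels across a distance of two. Their main theorem states that two iterations suffice, but that at $b$-bit precision the feature dimensions of any solution add up to $\Omega(n\log n/b)$, however many central nodes the graph has.

We give a simpler proof of this theorem. Earlier arguments reconstruct the output from the full history of the bottleneck. We follow a single integer instead: the number of states that the target nodes can be in. It starts at $1$, must end at $n!$, and grows by a factor of at most $2^{bd}$ in an iteration that reads features of dimension $d$. We also give an explicit two-iteration solution, and show that the resulting lower bound is attained.

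## 1 Introduction

An MPNN computes by letting each node repeatedly read the features of its neighbors. When much information has to pass through few features, some of it is lost. Alon and Yahav [1] named this effect *oversquashing* and studied it on long-range tasks. Mishayev et al. [2] showed that long range is not needed. Their Two-Radius problem requires large features although every target is two steps from every source [2, Theorem 2].

Our goal is to prove that theorem as directly as possible. Let $N_t$ be the number of joint values that the target features can take after $t$ iterations, and let $d_t$ be the feature dimension at that point. For a network with $T$ iterations, the lower bound comes down to

$$N_1=1,\qquad N_{t+1}\le 2^{bd_t}N_t,\qquad N_T=n!.$$

The inequality in the middle is read off from one application of the message-passing rule.

The proof in [2] is already short, and ours is also a counting argument, on the same instances. What we remove is its main intermediate claim, that the final output can be reconstructed from the history of one central node. Section 2.2 compares the two proofs.

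### 1.1 Related Work

**Counting labelings.** Comparing the number of labelings with the number of values of a finite-precision vector was used for oversquashing by Alon and Yahav [1, Section 5]. The Two-Radius problem, its $n!$ hard instances, and the observation that all central nodes hold the same feature are due to Mishayev et al. [2].

**Counting histories.** Loukas [3] bounds the number of symbols that an MPNN sends across a cut during a forward pass. Rohatgi et al. [4, Lemma 2] show by induction that the outputs behind a set of bottleneck nodes are determined by nearby inputs and the history of that set. They then count histories. The proof in [2] has the same form. Marcoccia [5, Theorem 2.1] gives a $\log_2(n!)$ capacity bound for Two-Radius with several memory rows, by a proof described there as counting transcripts, together with a construction of comparable size. We know of no proof of the theorem simpler than these history arguments.

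**Classical ingredients.** Bounding the growth of the number of possibilities in each round is a standard device in communication complexity; see [6]. Our two-iteration solution stores key–value pairs as a sum of outer products. This is Kohonen's correlation matrix memory [7], and memories of this form are applied to Two-Radius in [5]. No result from these works is used in our proofs.

### 1.2 Notation and Preliminaries

Each node $v$ of a graph has an input vector $x_v$ and a neighborhood $\mathcal N_v$. An MPNN with $T\ge1$ iterations computes

$$h_v^0=x_v,\qquad h_v^{t+1}=\phi_t\Big(h_v^t,\ \psi_t\big(\{\!\{h_u^t: u\in\mathcal N_v\}\!\}\big)\Big),\qquad 0\le t<T. \tag{1}$$

Double braces denote a multiset, and $\phi_t,\psi_t$ are arbitrary functions shared by all nodes. We write $d_t$ for the dimension of $h_v^t$. The only property of $b$-bit floating-point arithmetic needed for the lower bound is that a stored coordinate has at most $2^b$ possible values.

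## 2 The Bottleneck: States and Histories

### 2.1 The Two-Radius Problem

We recall the task from [2]. Let $n,k\ge1$. A graph in $\mathcal G_{n,k}$ has a set $\mathcal S$ of $n$ *sources*, a set $\mathcal T$ of $n$ *targets*, and a set $\mathcal C$ of $k$ *central nodes*. It is the complete bipartite graph between $\mathcal C$ and $\mathcal S\cup\mathcal T$.

The input $x_v=(\iota_v,\ell_v)$ consists of an identifier and a label, both written as one-hot column vectors. Each identifier in $\{1,\dots,n\}$ belongs to exactly one source and one target. The sources carry the labels $1,\dots,n$ in any order. The central nodes all have the same input, with identifier $0$. The input labels of the targets are placeholders, and the theorem below holds whether they are fixed or arbitrary.

An MPNN *solves the transfer task* if, on every instance, each target $v$ outputs $h_v^T=\ell_s$, where $s$ is the source with $\iota_s=\iota_v$.

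**Theorem 1.** *Some MPNN with two iterations solves the transfer task on $\mathcal G_{n,k}$ exactly. On the other hand, every MPNN that solves it with $T$ iterations in $b$-bit arithmetic satisfies*

$$\sum_{t=1}^{T-1}d_t\ \ge\ \frac{\log_2(n!)}{b}\ \ge\ \frac{n}{2b}\log_2 n. \tag{2}$$

*In particular, $\sum_{t=1}^{T}d_t\ge\frac{n}{2b}\log_2(n/2)$, which is the bound of [2, Theorem 2].*

*Proof.* **Lower bound.** Let the source labels range over their $n!$ orders, and fix all other inputs. Let $N_t$ be the number of values taken by the *target state* $H^t=(h_v^t)_{v\in\mathcal T}$. The correct output lists the source labels, so $N_T=n!$.

The central nodes start equal and have the same neighbors, so (1) keeps them equal. Call their common feature $z^t$. A target has no other neighbors, so (1) computes $H^{t+1}$ from the pair $(H^t,z^t)$. This pair has one value for $t=0$, and at most $N_t\,2^{bd_t}$ values for $t\ge1$. Thus $N_1=1$ and $N_{t+1}\le 2^{bd_t}N_t$, which gives

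$$n!=N_T\le 2^{b(d_1+\dots+d_{T-1})}.$$

Since $(n!)^2=\prod_{i=1}^n i(n+1-i)\ge n^n$, this proves (2).

**Two iterations suffice.** In the first iteration, each node $v$ keeps its input and stores the matrix $\sum_{u\in\mathcal N_v}\ell_u\iota_u^\top$. All central nodes obtain the same matrix $Z$. In the second iteration, a target $v$ recovers $Z$ as the entrywise maximum of its neighbors' matrices. The only nodes with identifier $\iota_v$ are $v$ and its source $s$, so $v$ can output

$$Z\iota_v-\ell_v=(\ell_s+\ell_v)-\ell_v=\ell_s. \qquad\blacksquare$$

The lower bound uses only the dimension and precision of $z^t$. It therefore holds with $d_t$ measured at any central node, as in [2], even if the sources and targets have unlimited memory. The construction also works modulo $2$. Every stored coordinate is then $0$ or $1$, so it is exact at any precision.

### 2.2 Comparison with the History Argument

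The proof in [2] uses the same instances and the same equality of central features. It then takes four steps:

1. It forms the history $(z^1,\dots,z^T)$.
2. It asserts that one function, independent of the labeling, maps this history to the output.
3. It deduces that different labelings have different histories.
4. It counts the possible histories.

Step 2 concerns the entire run of the network. Justifying it takes an induction that replays the computation of the targets from the history. This induction is left implicit in [2], and is written out in a more general setting in [4].

Our proof replaces the four steps by the inequality $N_{t+1}\le2^{bd_t}N_t$. It forms no history and constructs no decoding function. Each inequality involves two consecutive layers, and the inequalities are combined by multiplication. We also prove the existence statement, for which [2] gives no construction.

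### 2.3 Sharpness

The sum in (2) omits the output dimension $d_T$, because the last central feature is never read. The history argument can be adjusted to omit it too. In this form the bound cannot be improved.

**Theorem 2.** *Let $n\ge2$. Suppose that all targets have one fixed placeholder label, and that all $2^b$ values of a coordinate may be used. Then the minimum of $\sum_{t=1}^{T-1}d_t$ over all MPNNs that solve the transfer task on $\mathcal G_{n,k}$ is $\lceil\log_2(n!)/b\rceil$, and it is attained with $T=2$.*

*Proof idea.* Number the $n!$ labelings, and let the central nodes store the number of the one they see. Appendix A gives the full proof.

## 3 Virtual Nodes and Central Identifiers

To treat a variant of the problem, it is enough to recount what the targets read in one iteration.

**Virtual nodes.** Add $q$ nodes with fixed inputs, each adjacent to all original nodes and updated by (1). The central nodes still stay equal. The next target state is now determined by $H^t$, $z^t$ and the $q$ virtual features. Hence $N_1=1$ and $N_{t+1}\le2^{(q+1)bd_t}N_t$, so

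$$\sum_{t=1}^{T-1}d_t\ge\frac{\log_2(n!)}{(q+1)\,b}.$$

This is a bound of the type given in [5, Theorem 2.1].

**Central identifiers.** The experiments in [2] give the central nodes distinct identifiers, so their features need not agree. Allow the central nodes any fixed inputs. All targets still have the neighborhood $\mathcal C$, so they receive the same aggregate $m^t=\psi_t(\{\!\{h_c^t:c\in\mathcal C\}\!\})$. Suppose that this aggregate is stored in $d_t$ coordinates of $b$ bits, as it is for a floating-point sum, mean or maximum. Then the lower-bound proof applies with $m^t$ in place of $z^t$, and (2) holds for every $k$.

## 4 Conclusion

The Two-Radius lower bound follows from a fact about a single layer: reading $bd$ bits multiplies the number of possible target states by at most $2^{bd}$. The targets must go from one state to $n!$ states, so they must read at least $\log_2(n!)$ bits. Two iterations achieve this, up to rounding to a whole number of coordinates.

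## A Proofs

*Proof of Theorem 2.* Put $d=\lceil\log_2(n!)/b\rceil$. Dimensions are integers, so Theorem 1 gives $\sum_{t=1}^{T-1}d_t\ge d$. It remains to construct a solution with $T=2$ and $d_1=d$.

Since $n\le n!\le2^{bd}$, we can fix injective encodings $\pi\mapsto P(\pi)$ of the permutations of $\{1,\dots,n\}$, and $i\mapsto I(i)$ of the identifiers $1,\dots,n$, by vectors of $d$ coordinates.

Let $\ell_*$ be the placeholder, and let $\pi(i)$ be the label of the source with identifier $i$. In the first iteration, a central node sees the multiset consisting of the pairs $(i,\pi(i))$ and $(i,\ell_*)$ for $i=1,\dots,n$. Deleting one copy of each $(i,\ell_*)$ leaves exactly the pairs $(i,\pi(i))$, so this multiset determines $\pi$. Let $\psi_0$ map it to $P(\pi)$. Let $\phi_0$ return the aggregate at a node with identifier $0$, and return $I(i)$ at a node with identifier $i\ge1$.

In the second iteration, the target with identifier $i$ holds $I(i)$ and sees $k$ copies of $P(\pi)$. Let $\psi_1$ map $k$ copies of a vector to that vector, and set $\phi_1(I(i),P(\pi))=\pi(i)$. This is well defined because both encodings are injective. On all other arguments, let the four functions return zero vectors of the appropriate dimension. Every target then outputs the label of its source. $\blacksquare$
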